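Claude

*Autonomous unpublished manuscript*

THE WORST CASE OF THE ANALYTIC CENTER METHOD WITH DEEP CUTS, UP TO LOGARITHMIC FACTORS IN FIXED DIMENSION

**Abstract.** We study the analytic center cutting plane method which keeps every cut, however deep, as the oracle returns it. The method searches for a point in a convex subset of the unit box of $\mathbb R^m$, $m\ge2$, containing a ball of radius $\varepsilon=e^{-L}$. We prove that it stops in $O(m^5L^{3/2}e^{\sqrt{mL}})$ iterations, and that the path following procedure of Gonzaga and Cardia needs $O(m^5L^{5/2}e^{\sqrt{mL}})$ Newton steps in total. This improves the known bound $O^*(m^2e^{2L})$ when $L$ is large compared with $m$. For every deterministic choice of approximate centers we also construct an instance requiring $e^{-O(m)}L^{-1/2}e^{\sqrt{mL}}$ iterations. Hence the worst case is $e^{(1+o(1))\sqrt{mL}}$ when $m=o(L)$, and in each fixed dimension it is determined up to a factor $O(L^2)$.

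## 1. Introduction

Consider a convex set

$$\Omega^*\subset[0,1]^m,\qquad m\ge2,$$

which contains a ball of radius $\varepsilon\in(0,1/2]$ and is accessible through a separation oracle. Let $L=\log(1/\varepsilon)$. The analytic center cutting plane method encloses $\Omega^*$ in a polytope, initially the box, and submits an approximate analytic center of this polytope to the oracle. If the point is rejected, the separating inequality is appended to the polytope. We treat the version in which no inequality is ever moved, reweighted or deleted.

Building on Ye [16] and Nesterov [11], Goffin, Luo and Ye [7] showed that $O^*(m^2/\varepsilon^2)$ central cuts suffice, where $O^*$ suppresses lower order terms. Goffin and Vial [8] extended the analysis to deep cuts. Gonzaga and Cardia [9] recover the center after an arbitrarily deep cut by following the central path of an auxiliary linear program. Their Theorem 6.4 gives $O^*(m^2/\varepsilon^2)$ iterations and $O^*((m^2/\varepsilon^2)\log(1/\varepsilon))$ Newton steps. Bounds polynomial in $m$ and $L$ are available for other methods, such as those of Atkinson and Vaidya [3] and Vaidya [15], which delete constraints.

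Let $N(m,\varepsilon)$ be the largest number of iterations over all admissible sets and oracles, for a fixed deterministic way of computing approximate centers. We shall prove that, for an absolute constant $C$,

$$e^{-Cm}L^{-1/2}\ \le\ \frac{N(m,\varepsilon)}{e^{\sqrt{mL}}}\ \le\ C\,m^5L^{3/2}. \tag{1.1}$$

Thus the coefficient of $\sqrt{mL}$ in the exponent is exactly one when $m=o(L)$. For fixed $m$ the two sides of (1.1) differ by a factor $O(\log^2(1/\varepsilon))$. This is a result for high precision: when $L\le m/4$ our upper bound remains valid, but it does not improve on [7, 9].

There are two tasks.

1. For the upper bound, we count the cuts whose normalized coefficient vectors lie in a given ellipsoid. The count is controlled by the square root of the product of only four semi-axes. A convexity argument turns this into a recurrence for the number of cuts per unit decrease of the logarithm of the volume.
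2. For the lower bound, we build an oracle which contracts two coordinates at a time, using cuts which almost all pass through a common vertex in the plane of these coordinates.

Several ingredients come from earlier work. The potential estimate in Lemma 2.2 and the determinant argument in Lemma 3.1 are versions of those in [16, 11, 7]. The idea of counting caps by packing them both in a body and in its polar, the volumes being linked by the Mahler product, is due to Arya, da Fonseca and Mount [2]; see also [1, 10]. Inscribed ellipsoids were used to measure progress by Tarasov, Khachiyan and Erlich [14]. The interpolation of matrices in Lemma 3.3 is the standard geodesic one [5].

Section 2 states the method and collects known facts. Sections 3 and 4 carry out the first task, and Section 5 the second. The complexity theorems are in Section 6.

Logarithms are natural and $e$ is their base. The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q=(x^TQx)^{1/2}$ for a positive definite matrix $Q$. The polar of a set $K$ is $K^\circ=\{u\mid u^Tx\le1 \text{ for all } x\in K\}$. We write $d=m+1$. Constants implied by $O(\cdot)$ are absolute unless the dimension is said to be fixed.

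## 2. The method, the barrier function and convex bodies

The constraints are written $s_i(y)=c_i-a_i^Ty\ge0$, with $\|a_i\|=1$, and the first $2m$ of them describe the box. Define

$$\Omega_j=\{y\mid s_i(y)\ge0,\ i\le j\},\qquad p_j(y)=-\sum_{i\le j}\log s_i(y).$$

For $j\ge2m$ the analytic center $\hat y^j$ is the minimizer of $p_j$. We set $P_j=p_j(\hat y^j)$ and $H_j=\nabla^2p_j(\hat y^j)$. The proximity of an interior point $y$ is the Newton decrement $\delta_j(y)=\|\nabla p_j(y)\|_{\nabla^2p_j(y)^{-1}}$.

ALGORITHM 2.1. *The cutting plane method.*

For $j=2m,2m+1,\dots$:

- Find $y^j\in\operatorname{int}\Omega_j$ with $\delta_j(y^j)\le0.1$, and call the oracle.
- If $y^j\in\Omega^*$, stop.
- Otherwise append the constraint $s_{j+1}$ returned by the oracle. It satisfies $s_{j+1}(y^j)\le0$, and $s_{j+1}\ge0$ on $\Omega^*$.

Each call to the oracle counts as an iteration.

**The barrier function.** We use three standard facts [12, Sec. 4.1]. The Dikin ellipsoid $\{y\mid\|y-\hat y^j\|_{H_j}\le1\}$ lies in $\Omega_j$. For an interior point $y$,

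$$p_j(y)\ge P_j+t-\log(1+t),\qquad t=\|y-\hat y^j\|_{H_j}. \tag{2.1}$$

Finally, if $\delta=\delta_j(y)<1$, then $p_j(y)\le P_j-\delta-\log(1-\delta)$. Since $1-\log2>1/4$, the last two facts give

$$p_j(y^j)\le P_j+\tfrac14,\qquad \|y^j-\hat y^j\|_{H_j}\le1. \tag{2.2}$$

Nothing else about the trial points will be needed for (1.1).

For $j>2m$ define the *normalized cut*

$$\ell_j=s_j/\hat r_j,\qquad \hat r_j=(a_j^TH_{j-1}^{-1}a_j)^{1/2}.$$

LEMMA 2.2. *Every cut satisfies*

$$\varepsilon/j\le\hat r_j\le1,\qquad \ell_j(\hat y^{j-1})\le1,\qquad \max_{\Omega_{j-1}}|\ell_j|\ge1,\qquad P_j\ge P_{j-1}-\log\hat r_j-1 .$$

*Proof.* The box constraints give $H_{j-1}\succeq \mathrm{Id}$, so $\hat r_j\le1$. For $y\in\Omega_{j-1}$, the nonnegative numbers $t_i=s_i(y)/s_i(\hat y^{j-1})$, $i<j$, add up to $j-1$, because $\nabla p_{j-1}(\hat y^{j-1})=0$. Hence $\|y-\hat y^{j-1}\|^2_{H_{j-1}}=\sum(t_i-1)^2\le j^2$. So $s_j$ varies by at most $2j\hat r_j$ on $\Omega_{j-1}$. It varies by at least $2\varepsilon$, which proves the first claim.

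From $\ell_j(y^{j-1})\le0$ and (2.2) we get $\ell_j(y)\le1+t$, where $t=\|y-\hat y^{j-1}\|_{H_{j-1}}$. This contains the second claim. The third holds because $\ell_j$ varies by 2 on the Dikin ellipsoid. Lastly, by (2.1),

$$p_j(y)\ge P_{j-1}-\log\hat r_j+t-2\log(1+t),$$

and $t-2\log(1+t)\ge-1$. □

**Convex bodies.** We shall quote the following classical results.

(i) *John's theorem* [4]. Let $K=-K\subset\mathbb R^k$ be a convex body and $E$ its inscribed ellipsoid of largest volume. Then $K\subset\sqrt k\,E$. In coordinates where $E$ is the unit ball, $\mathrm{Id}=\sum\theta_iu_iu_i^T$ with $u_i\in K^\circ$, $\theta_i>0$ and $\sum\theta_i=k$.

(ii) *Two consequences of* (i). In these coordinates, the semi-axes $b_l$ of any ellipsoid $E'=-E'\subset K$ satisfy $\sum b_l^2=\sum\theta_i\max_{x\in E'}(u_i^Tx)^2\le k$. Also $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge k^{-k/2}(\operatorname{vol}B)^2$, where $B$ is the unit ball.

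(iii) *The Rogers–Shephard inequality* [13]. A convex body $T\subset\mathbb R^3$ satisfies $\operatorname{vol}(T-T)\le20\operatorname{vol}T$.

(iv) *The centroid* [6]. If an affine function is nonnegative on a convex body in $\mathbb R^m$, its maximum there is at most $m+1$ times its value at the centroid.

## 3. Counting the cuts in an ellipsoid

In this section and the next we fix a run of Algorithm 2.1 which reaches $\Omega_n$. All indices of constraints are at most $n$, and $\lambda=\log(n/\varepsilon)$.

The first lemma limits the size of a family of cuts which stay close to each other's centers.

LEMMA 3.1. *Let $\sigma\ge1$, and let $I$ be a set of indices of cuts such that $\ell_i(\hat y^{j-1})\le\sigma$ whenever $i<j$ belong to $I$. Then $|I|\le6\sigma^2m\lambda$.*

*Proof.* Let $g_j=a_j/\hat r_j$ and $A_j=\mathrm{Id}+\sigma^{-2}\sum_{i\in I,\,i<j}g_ig_i^T$. For $j\in I$ the hypothesis gives $H_{j-1}\succeq A_j$, so $g_j^TA_j^{-1}g_j\ge g_j^TH_{j-1}^{-1}g_j=1$. Therefore $\det A_{j+1}\ge(1+\sigma^{-2})\det A_j$.

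By Lemma 2.2, the eigenvalues of $A_{n+1}$ are at most $1+n^3/\varepsilon^2\le e^{3\lambda}$. Thus $|I|\log(1+\sigma^{-2})\le3m\lambda$, and $\log(1+\sigma^{-2})\ge\sigma^{-2}/2$. □

**Homogeneous coordinates.** We identify an affine function $\ell$ on $\mathbb R^m$ with the linear form on $\mathbb R^d$ whose value at $(y,1)$ is $\ell(y)$, and we set

$$K_j=\operatorname{conv}\{\pm(y,1)\mid y\in\Omega_j\}\subset\mathbb R^d .$$

For the rest of this section fix $j_0\ge2m$, and fix linear coordinates on $\mathbb R^d$ in which $K_{j_0}$ lies in the unit ball. Linear forms are written as vectors in the dual coordinates.

For a positive definite $d\times d$ matrix $Q$, list the semi-axes of $\{\ell\mid\|\ell\|_Q\le1\}$ in decreasing order and replace those smaller than 1 by 1. Call the results $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_4=1$ if $d=3$. Define

$$\Theta(Q)=\log(\sigma_1\sigma_2\sigma_3\sigma_4),\qquad \Gamma=44100\,m\lambda .$$

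LEMMA 3.2. *At most $\Gamma e^{\Theta(Q)/2}$ indices $j>j_0$ satisfy $\|\ell_j\|_Q\le1$.*

*Proof.* Let $\mathcal J$ be the set of these indices and let $\sigma=\sigma_4$. After a rotation, $Q$ is diagonal, with its semi-axes in decreasing order. For $x\in\mathbb R^d$ and $j\in\mathcal J$, define vectors of $\mathbb R^3$ by

$$\pi(x)=(\sigma_lx_l/\sigma)_{l\le3},\qquad u_j=((\ell_j)_l/\sigma_l)_{l\le3}.$$

Let $B$ be the unit ball of $\mathbb R^3$, and let $X\supset B$ be the image under $\pi$ of the unit ball of $\mathbb R^d$. We have $u_j\in B$. The components of $\ell_j$ beyond the third form a vector of norm at most $\sigma$, so

$$|\ell_j^Tx/\sigma-u_j^T\pi(x)|\le1\qquad\text{for }x\in K_{j_0}. \tag{3.1}$$

For $j\in\mathcal J$ set

$$D_j=\pi\big(\operatorname{conv}(\{0\}\cup(\Omega_{j-1}\times\{1\}))\big),\quad x_j=\pi(\hat y^{j-1},1),\quad M_j=\{x\in D_j\mid u_j^Tx\le2\}.$$

By (3.1) and Lemma 2.2, the cap $M_j$ contains $0$ and $x_j$. For $i<j$ in $\mathcal J$ we have $D_j\subset D_i\subset X$, and (3.1) gives $u_i^Tx\ge-1$ on $D_j$. We attach to each cut a primal region $T_j$ and a dual region $U_j$:

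$$T_j=x_j+M_j+\tfrac12B,\qquad S_j=T_j-T_j=M_j-M_j+B,\qquad U_j=u_j+S_j^\circ .$$

Then $M_j\subset S_j$, $T_j\subset3X$ and $U_j\subset2B$.

We claim that if $i<j$, and either $T_i$ meets $T_j$ or $U_i$ meets $U_j$, then $w=u_i^Tx_j$ is at most 6.

Suppose that $x\in T_i\cap T_j$. Membership in $T_i$ gives $u_i^Tx\le2+2+\frac12$, and membership in $T_j$ gives $u_i^Tx\ge w-1-\frac12$. So $w\le6$.

Suppose now that $u\in U_i\cap U_j$ and $w>2$. Since $x_j\in S_j$, we have $u^Tx_j\le u_j^Tx_j+1\le3$. Since $2x_j/w\in M_i\subset S_i$, we have $|(u-u_i)^Tx_j|\le w/2$, and hence $u^Tx_j\ge w/2$. Again $w\le6$, and the claim is proved.

By (3.1), $w\le6$ implies $\ell_i(\hat y^{j-1})\le7\sigma$. Lemma 3.1 then shows that no point belongs to more than $\mu=294\sigma^2m\lambda$ of the sets $T_j$, and likewise for the sets $U_j$. Using (iii),

$$\sum_{j\in\mathcal J}\operatorname{vol}S_j\le540\,\mu\operatorname{vol}X,\qquad \sum_{j\in\mathcal J}\operatorname{vol}S_j^\circ\le8\,\mu\operatorname{vol}B .$$

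By (ii) and the Cauchy–Schwarz inequality,

$$3^{-3/4}|\mathcal J|\operatorname{vol}B\le\sum_{j\in\mathcal J}(\operatorname{vol}S_j\operatorname{vol}S_j^\circ)^{1/2}\le\mu\,(4320\operatorname{vol}X\operatorname{vol}B)^{1/2}.$$

As $\operatorname{vol}X=\sigma_1\sigma_2\sigma_3\sigma^{-3}\operatorname{vol}B$, we obtain $|\mathcal J|\le150\,\mu\,(\sigma_1\sigma_2\sigma_3\sigma^{-3})^{1/2}=\Gamma e^{\Theta(Q)/2}$. □

**From counts to averages.** In the next lemma it is essential that $\kappa$ does not depend on $Q$. This will let us follow one group of cuts through all later polytopes.

LEMMA 3.3. *For every nonempty set $I$ of indices greater than $j_0$ there is $\kappa\in[1/4,1]$ such that, for all positive definite $Q$,*

$$\frac1{|I|}\sum_{j\in I}\log\|\ell_j\|_Q\ \ge\ \kappa\Big(2\log\frac{|I|}\Gamma-\Theta(Q)\Big)-2 .$$

*Proof.* Let $F(Q)$ be the left side plus 2, and let $\Theta^*=2\log(|I|/\Gamma)$. We must show that $F\ge\kappa(\Theta^*-\Theta)$. Lemma 2.2 gives $\|\ell_j\|\ge1$, whence

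$$\|\ell_j\|_Q\ge1/\sigma_1\ge e^{-\Theta(Q)}. \tag{3.2}$$

If $\Theta^*\le0$, this proves the lemma with $\kappa=1$. Assume that $\Theta^*>0$. For $u\ge0$ we have $F(e^{\pm2u}Q)=F(Q)\pm u$ and

$$\Theta(e^{-2u}Q)\le\Theta(Q)+4u,\qquad \Theta(e^{2u}Q)\le\max\{0,\Theta(Q)-u\}. \tag{3.3}$$

Let $\Theta(Q)\le\Theta^*$. Then the fraction of indices $j\in I$ with $\log\|\ell_j\|_Q\le-u$ is at most $e^{-u/2}$. Indeed, for $u>\Theta(Q)$ there are none, by (3.2), and for $0\le u\le\Theta(Q)$ we apply Lemma 3.2 to $e^{2u}Q$. Integrating over $u\ge0$,

$$\Theta(Q)\le\Theta^*\ \Longrightarrow\ F(Q)\ge0. \tag{3.4}$$

Scaling $Q$ and using (3.3) and (3.4), we get

$$F\ge\tfrac14(\Theta^*-\Theta)\ \text{ where }\Theta\le\Theta^*,\qquad F\ge\Theta^*-\Theta\ \text{ where }\Theta\ge\Theta^*. \tag{3.5}$$

To reconcile the two slopes we use convexity. Any two positive definite matrices can be written as $Q_0=Z^TZ$ and $Q_1=Z^T\Delta Z$ with $\Delta$ diagonal. Let $Q_\theta=Z^T\Delta^\theta Z$. Each $\|\ell_j\|^2_{Q_\theta}$ is a nonnegative combination of exponentials in $\theta$, so $F(Q_\theta)$ is convex in $\theta$.

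The squared product of the $r$ largest semi-axes associated with $Q_\theta$ is the maximum of $\det(Y^TQ_\theta^{-1}Y)$ over the $d\times r$ matrices $Y$ with orthonormal columns. By the Cauchy–Binet formula, each such determinant is also a nonnegative combination of exponentials. Since $\Theta$ is the largest of the logarithms of these products of semi-axes for $0\le r\le\min\{4,d\}$, the function $\Theta(Q_\theta)$ is convex as well.

Now let $\Theta(Q_0)<\Theta^*<\Theta(Q_1)$, and choose $\theta$ with $(1-\theta)\Theta(Q_0)+\theta\,\Theta(Q_1)=\Theta^*$. Convexity and (3.4) give $(1-\theta)F(Q_0)+\theta F(Q_1)\ge0$, that is,

$$\frac{-F(Q_1)}{\Theta(Q_1)-\Theta^*}\ \le\ \frac{F(Q_0)}{\Theta^*-\Theta(Q_0)} .$$

By (3.5), the left side is at most 1 and the right side is at least $1/4$. It suffices to take for $\kappa$ the larger of $1/4$ and the supremum of the left side over all such $Q_1$. □

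## 4. The number of cuts and the decrease of volume

Let $E_j$ be the inscribed ellipsoid of largest volume in $K_j$, and define the nondecreasing sequence

$$V_j=\log\frac{\operatorname{vol}E_{2m}}{\operatorname{vol}E_j},\qquad j\ge2m .$$

Up to volume preserving shears, $K_{2m}$ is $[-\frac12,\frac12]^m\times[-1,1]$, and $K_j$ contains the product of a ball of radius $\varepsilon$ with $[-1,1]$. Therefore

$$0\le V_j\le m\log\frac1{2\varepsilon}<\bar J,\qquad\text{where }\bar J=\lfloor mL\rfloor. \tag{4.1}$$

LEMMA 4.1. *Let $k\ge j_0\ge2m$. Take coordinates in which $\sqrt d\,E_{j_0}$ is the unit ball, and define $Q$ by $\|\ell\|_Q=\max_{x\in E_k}\ell^Tx$. Then*

$$\Theta(Q)\le V_k-V_{j_0}+2\log(ed).$$

*Proof.* By (i), these coordinates are admissible in Section 3. Denote the semi-axes of $E_k$ by $b_l/\sqrt d$. Those of $\{\ell\mid\|\ell\|_Q\le1\}=E_k^\circ$ are then $\sqrt d/b_l$. We have $\prod b_l=e^{V_{j_0}-V_k}$, and $\sum b_l^2\le d$ by (ii). For a set $A$ of $r\le4$ indices, the inequality $b\le e^{(b^2-1)/2}$ gives

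$$\prod_{l\in A}\frac{\sqrt d}{b_l}=d^{r/2}e^{V_k-V_{j_0}}\prod_{l\notin A}b_l\le(ed)^{r/2}e^{V_k-V_{j_0}}. \qquad\square$$

We group the cuts according to the volume:

$$I_q=\{j>2m\mid q-1\le V_{j-1}\le V_j<q\},\qquad q=1,\dots,\bar J .$$

A cut belonging to no group increases $\lfloor V_j\rfloor$, and will be called *exceptional*. For nonempty $I_q$, let $\kappa_q$ be given by Lemma 3.3, with $j_0=\min I_q-1$ and the coordinates of Lemma 4.1. Set

$$\Gamma'=e^7d^3\,\Gamma,\qquad \beta_q=\kappa_q|I_q|/\Gamma' ,$$

with $\beta_q=0$ for an empty group, and $0\log0=0$.

LEMMA 4.2. *For $J=1,\dots,\bar J$,*

$$2\sum_{q\le J}\beta_q\log\beta_q\ \le\ J+\sum_{q\le J}(J-q+1)\beta_q. \tag{4.2}$$

*Proof.* Let $k$ be the last index with $V_k<J$. The cuts of $\Omega_k$ are those of $I_1,\dots,I_J$ and fewer than $J$ exceptional ones. Let $z$ be the centroid of $\Omega_k$. By (iv), $s_j(z)\ge\varepsilon/d$ for all $j\le k$. Since $p_k(z)\ge P_k$ and $P_{2m}\ge0$, Lemma 2.2 gives

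$$\sum_{j=2m+1}^k(\log\ell_j(z)-1)\le p_{2m}(z)\le2m\log(d/\varepsilon).$$

For an exceptional cut we use $\ell_j(z)\ge s_j(z)\ge\varepsilon/d$. For the others, (iv) gives $d\,\ell_j(z)\ge\max_{\Omega_k}\ell_j\ge\max_{x\in E_k}\ell_j^Tx$. Hence

$$\sum_{q\le J}\sum_{j\in I_q}\Big(\log\max_{x\in E_k}\ell_j^Tx-\log(ed)\Big)\le(2m+J)\log\frac{ed}\varepsilon\le J\,\Gamma' .$$

By Lemmas 3.3 and 4.1, the inner sum for a nonempty group is at least

$$|I_q|\Big[\kappa_q\Big(2\log\frac{|I_q|}\Gamma-(J-q+1)-2\log(ed)\Big)-2-\log(ed)\Big].$$

Since $\kappa_q\ge1/4$, this is at least $\kappa_q|I_q|\,[\,2\log(|I_q|/\Gamma')-(J-q+1)\,]$. Divide by $\Gamma'$ and use $|I_q|/\Gamma'\ge\beta_q$. □

The next lemma solves this recurrence.

LEMMA 4.3. *For $J=1,\dots,\bar J$, the sum $\Sigma_J=\beta_1+\dots+\beta_J$ is at most $73\sqrt J\,e^{\sqrt J}$.*

*Proof.* Let $R_J$ be the right side of (4.2), with $R_0=0$. Then $R_J-R_{J-1}=1+\Sigma_J$. Apply the inequality $\beta\log\beta\ge\beta(1+\log b)-b$ to each term on the left of (4.2), with $b=e^{\sqrt q+3}$:

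$$\sum_{q\le J}(2\sqrt q+8)\beta_q\le R_J+2e^3\sum_{q\le J}e^{\sqrt q}.$$

The difference $\sqrt J-\sqrt q$ lies between $(J-q)/(2\sqrt J)$ and $(J-q)/\sqrt J$. Using the first bound on the right and the second on the left,

$$(2\sqrt J+8)\Sigma_J\le\Big(1+\frac2{\sqrt J}\Big)R_J+2e^3(1+2\sqrt J)e^{\sqrt J}.$$

As $(1+2/\sqrt J)(2\sqrt J+1)\le2\sqrt J+8$, it follows that

$$\Sigma_J\le\frac{R_J}{2\sqrt J+1}+41e^{\sqrt J}. \tag{4.3}$$

Substituting $\Sigma_J=R_J-R_{J-1}-1$,

$$R_J\le\Big(1+\frac1{2\sqrt J}\Big)\big(R_{J-1}+42e^{\sqrt J}\big)\le e^{\sqrt J-\sqrt{J-1}}R_{J-1}+63e^{\sqrt J}.$$

By induction $R_J\le63Je^{\sqrt J}$, and (4.3) gives the result. □

## 5. A resisting oracle

We now choose the cuts in response to the trial points, and specify $\Omega^*$ only at the end. Multiplying a constraint by a positive number affects neither the centers nor the estimates below, so we omit the normalization $\|a_j\|=1$.

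The following lemma will spare us from locating the centers. It shows that the slacks cannot shrink much unless many cuts have been made.

LEMMA 5.1. *Let $D$ be a compact convex set containing $y^n$. Assume that for each $j\le n$ either*

*(a) $s_j\ge0$ on $D$, or*

*(b) $j>2m$, $y^{j-1}\in D$ and $s_j(y^{j-1})=0$.*

*Let $w_j=\max\{s_j(y)\mid y\in D\cap\Omega_j\}$. Then*

$$\sum_{j\le n}\log\frac{w_j}{s_j(y^n)}\le n\log(5n), \tag{5.1}$$

*and every term of the sum is nonnegative.*

*Proof.* The last statement holds because $y^n\in D\cap\Omega_j$. Let $\Pi_j$ be the maximum of $s_1\cdots s_j$ on $D\cap\Omega_j$, with $\Pi_0=1$. There is a point $y\in D\cap\Omega_j$ at which $s_1\cdots s_{j-1}\ge e^{-1/4}\Pi_{j-1}$. In case (a) take a point attaining $\Pi_{j-1}$; in case (b) take $y^{j-1}$ and use (2.2).

Let $z$ attain $w_j$. At the point $(1-1/j)y+z/j$ we have $s_j\ge w_j/j$, and $s_i\ge(1-1/j)s_i(y)$ for $i<j$. Thus $\Pi_j\ge e^{-5/4}\Pi_{j-1}w_j/j$. By (2.2),

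$$\prod_{j\le n}s_j(y^n)\ge e^{-1/4}\Pi_n\ge\frac{e^{-3n/2}}{n!}\prod_{j\le n}w_j,$$

which implies (5.1). □

For the remainder of this section assume that $L\ge C_1m$, with $C_1$ a sufficiently large absolute constant, and set

$$t=\sqrt{mL},\qquad\tau=\lceil7t\rceil .$$

Then $t\ge14$, $\ 2m+1\le\tau\le\min\{8t,L/22\}$ and $3+\log(2L+2)\le\tau$. We also assume that *the number of constraints stays at most $e^t$*. The other case is dealt with in Lemma 5.4.

**Walls.** We say that $\Omega_n$ has a *wall of weight $W$ and index $i_0$* if $n\le2W$ and there are affine coordinates $z_1,\dots,z_m$ on $\mathbb R^m$ with the following properties. The cube $\mathcal C=\{0\le z_i\le1,\ i\le m\}$ lies in $\Omega_n$, and $W$ of the cuts satisfy, for some numbers $\mu_j>0$,

$$\mu_j(z_{i_0}+e^{-\tau})\le s_j\le2\mu_j(z_{i_0}+e^{-\tau})\qquad\text{on }\mathcal C. \tag{5.2}$$

The oracle works in stages, each of which uses a wall to build a heavier one. A stage is specified by an index $i_1$, possibly equal to $i_0$, an index $i_2\notin\{i_0,i_1\}$, and an integer *length* $h$ with

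$$2\tau\le h\le\min\{L,\,W-\tau\}.$$

Introduce the variables

$$x=z_{i_1},\qquad v=(h+1)(2z_{i_2}-1),\qquad u=h+1+v/x,$$

with $u=+\infty$ when $x=0$. In the plane $(x,v)$, let $G$ be the convex hull of the origin and the points

$$\gamma_q=e^{-q}(1,\ q-h-1),\qquad q=0,\dots,h+2,$$

and define

$$D=\{z\in\mathcal C\mid(x,v)\in G,\ z_{i_0}\le x+e^{-\tau}\}.$$

The polytope $D$ projects onto $G$, and is described by at most $2(m-2)+(h+4)+1\le W$ inequalities. At $\gamma_q$ we have $u=q$. The convex set $\{0\le v+(h+1)x\le x\log(1/x)\}$ contains the vertices of $G$, so

$$u\ge0\quad\text{and}\quad x\le e^{-u}\qquad\text{on }D. \tag{5.3}$$

ALGORITHM 5.2. *One stage of the oracle.*

Given the trial point $y^{j-1}$:

- If it lies outside $D$, return a violated defining inequality of $D$.
- If it lies in $D$ and its value $u_j$ of $u$ is less than $h$, return the *pivoting cut* $s_j=v+(h+1-u_j)x=x(u-u_j)$.
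- Otherwise end the stage, and hand the trial point over to the next one.

Trial points satisfy all previous constraints strictly. Hence each inequality of $D$ is returned at most once, and the numbers $u_j$ increase. Define

$$\Lambda(W)=1+\log(222\,\tau W).$$

LEMMA 5.3. *The stage ends with a wall of index $i_1$ and weight $W'\ge W$, where*

$$\Lambda(W')^2\ge\Lambda(W)^2+2(h-2\tau).$$

*The new cube is a box in $\mathcal C$, parallel to the axes of $\mathcal C$, which does not depend on the trial points. Relative to $\mathcal C$, its edges $i_1$ and $i_2$ have length at least $e^{-h-2\tau}$, its edge $i_0$ has length $e^{-\tau}$ if $i_0\ne i_1$, and the other edges have length 1.*

*Proof.* For an integer $q\le h$, let $N_q$ be the number of pivoting cuts of the stage with $u_j<q$, and let $R_q=N_1+\dots+N_q$. Fix $q$ with $\tau\le q\le h$, and let $y^n$ be the first trial point of the stage which lies in $D$ and has $u\ge q$. The pivoting cuts made so far in the stage are exactly those counted by $N_q$, so $n\le3W+N_q$. Lemma 5.1 applies: these cuts satisfy (b), and all other constraints satisfy (a). We estimate two kinds of terms in (5.1).

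*The wall.* The set $D$ contains a point with $(x,v)=\gamma_0$ and $z_{i_0}=1$. So each cut in (5.2) has $w_j\ge\mu_j$. By (5.3), it also has $s_j(y^n)\le2\mu_j(e^{-q}+2e^{-\tau})\le6\mu_je^{-\tau}$. The wall thus contributes at least

$$W(\tau-\log6)\ge6W(t+2).$$

The right side of (5.1) is at most $(3W+N_q)(t+2)$. We conclude that

$$N_q\ge3W,\qquad n\le2N_q. \tag{5.4}$$

*The pivoting cuts.* Let $p-1\le u_j<p$, with $p\le q$ an integer, and set $\alpha_j=q-p+1$. A point of $D$ projecting onto $\gamma_{p+1}$ belongs to $\Omega_j$, so $w_j\ge e^{-p-1}$. The function $e^{-u}(u-p+1)$ decreases for $u\ge p$, so (5.3) gives $s_j(y^n)\le e^{-q}\alpha_j$. This cut therefore contributes at least $\alpha_j-2-\log\alpha_j$. Since $\sum\alpha_j=R_q$ and the logarithm is concave, the pivoting cuts together contribute at least

$$R_q-2N_q-N_q\log(R_q/N_q).$$

By (5.4), the right side of (5.1) is at most $3W(t+2)+N_q\log(10N_q)$. The first of these two terms is covered by the contribution of the wall. As $10e^2<74$, we are left with

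$$R_q\le N_q\rho_q,\qquad\text{where }\rho_q=\log(74R_q). \tag{5.5}$$

*The growth of the weight.* For $\tau<q\le h$, (5.5) gives

$$\rho_q-\rho_{q-1}=-\log(1-N_q/R_q)\ge1/\rho_q .$$

Since $\rho_q\ge1$, it follows that

$$(\rho_{q-1}+1)^2\le(\rho_q+1-1/\rho_q)^2\le(\rho_q+1)^2-2. \tag{5.6}$$

By (5.4), $R_{2\tau}\ge3\tau W$, so $\rho_{2\tau}+1\ge\Lambda(W)$. Set $W'=N_h$. From $R_h\le Le^t$ we get $\rho_h\le3\tau$. Then (5.5) gives $R_h\le3\tau W'$, so $\rho_h+1\le\Lambda(W')$. Adding (5.6) for $q=2\tau+1,\dots,h$ proves the stated inequality.

*The new cube.* With $\eta=e^{-h-3}$, define new coordinates by

$$x=\eta(z'_{i_1}+e^{-\tau}),\qquad v=\eta e^{-\tau}z'_{i_2},\qquad z_{i_0}=e^{-\tau}z'_{i_0}\ \text{ if }i_0\ne i_1,$$

leaving the others unchanged. The edges are as stated, because $3+\log(2h+2)\le\tau$.

On the new cube $0\le v\le x\le e^{-h-2}$, so $(x,v)$ lies in the triangle with vertices $0,\gamma_{h+1},\gamma_{h+2}$. Hence the cube lies in $D$. Since $h+1-u_j>1$, each pivoting cut satisfies on it

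$$(h+1-u_j)x\le s_j\le2(h+1-u_j)x .$$

So the cube satisfies every constraint, and (5.2) holds with index $i_1$ for the $W'$ pivoting cuts. By (5.4), there are at most $2W'$ constraints. □

It remains to build a first wall and to chain the stages.

LEMMA 5.4. *Let $L\ge C_1m$. For every deterministic rule for choosing the trial points, there are a ball $\Omega^*$ of radius $\varepsilon$ in the unit box and a separation oracle for it on which Algorithm 2.1 makes at least $e^{t-168m-1}/(1776\,t)$ cuts.*

*Proof. The first wall.* We maintain an interval of slopes $y_2/y_1$, initially $[0,1]$. Let the trial point have slope $\vartheta$. If $\vartheta$ is at most the midpoint of the interval, return $y_2-\vartheta y_1\ge0$ and keep the upper half. Otherwise return $\vartheta y_1-y_2\ge0$ and keep the lower half.

After $4\tau$ cuts, let $[\bar\vartheta,\bar\vartheta+\omega]$ be the middle third of the interval, so that $\omega=2^{-4\tau}/3$. For slopes in this range, the ratio $s_j/y_1$ of each cut is positive and varies by a factor of at most 2. Therefore the coordinates

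$$y_1=\tfrac12(z_1+e^{-\tau}),\qquad y_2-\bar\vartheta y_1=\tfrac12\omega e^{-\tau}z_2,\qquad y_i=z_i\quad(i>2)$$

define a wall of weight $4\tau$ and index 1. We measure edges in the sheared coordinates $(y_1,\,y_2-\bar\vartheta y_1,\,y_3,\dots,y_m)$. At this point all edges are at least $e^{-5\tau}$.

*A short stage.* Run a stage of length $3\tau$ with $(i_1,i_2)=(1,2)$. Afterwards all edges are at least $e^{-10\tau}$, and $\Lambda(W)^2\ge2\tau$. Since $L\le\tau^2$ and $C_1$ is large,

$$W\ge e^{\sqrt{2\tau}-1}/(222\tau)\ge L+\tau .$$

Every length between $2\tau$ and $L$ is admissible from now on.

*The main stages.* Run $m$ stages of length $h=\lfloor L/2\rfloor-8\tau\ge2\tau$. If $m=2$, use $(i_1,i_2)=(1,2)$ twice. If $m\ge3$, use

$$(1,2),\ (2,3),\ \dots,\ (m-1,m),\ (m,1).$$

In all cases $i_2$ differs from the index of the current wall. Each coordinate occurs twice as $i_1$ or $i_2$, and at most once as an index $i_0\ne i_1$. So the edges of the last cube are at least

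$$e^{-10\tau-2(h+2\tau)-\tau}\ge e^\tau\varepsilon>4\varepsilon .$$

The shear has norm at most 2, so the interior of this cube contains a Euclidean ball $\Omega^*$ of radius $\varepsilon$.

This ball is determined as soon as the first wall is built, and every cut of the construction is positive on it. Thus no rejected point belongs to $\Omega^*$. The rejected points are distinct, so the recorded answers extend to a separation oracle for $\Omega^*$.

If the number of constraints ever exceeds $e^t$, we interrupt the construction, having made more than $e^t-2m\ge e^t/2$ cuts. Otherwise Lemma 5.3 applies to all stages, and the final weight satisfies

$$\Lambda(W)^2\ge2m(h-2\tau)\ge t^2-21m\tau\ge t^2-168mt .$$

Hence $\Lambda(W)\ge t-168m$. At least $W$ cuts have been made, and $222\tau\le1776\,t$. □

## 6. The convex feasibility problem

We can now assemble the two bounds. Recall that $m\ge2$, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$.

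For the Newton steps we quote inequality (6.2) of Gonzaga and Cardia [9], established in the proof of their Theorem 6.4. If their Algorithm 6.1 uses $k_j\ge1$ Newton steps to compute $y^j$ from $y^{j-1}$, then

$$P_j\ge P_{j-1}+\zeta+\xi k_j-\log\hat r_j, \tag{6.1}$$

where $\xi>0$ and $\zeta$ are absolute constants. Our bounds on the number of iterations do not depend on this result.

THEOREM 6.1. *Let $\Omega^*\subset[0,1]^m$ be convex and contain a ball of radius $\varepsilon$. For every separation oracle, with cuts of any depth, Algorithm 2.1 stops after*

$$O\big(m^5L^{3/2}e^{\sqrt{mL}}\big)$$

*iterations. If the trial points are computed by Algorithm 6.1 of* [9]*, the total number of Newton steps is*

$$O\big(m^5L^{5/2}e^{\sqrt{mL}}\big).$$

*Proof.* Suppose that the run reaches $\Omega_n$. By (4.1) there are fewer than $mL$ exceptional cuts. Since $|I_q|\le4\Gamma'\beta_q$, Lemma 4.3 gives

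$$n\le2m+mL+292\,\Gamma'\sqrt{mL}\,e^{\sqrt{mL}}=O\big(m^{9/2}L^{1/2}e^{\sqrt{mL}}\,(L+\log n)\big). \tag{6.2}$$

Inserting the crude estimate $L+\log n=O(L\sqrt n)$ and taking logarithms, we find $\log n=O(\sqrt{mL})$. Hence $L+\log n=O(\sqrt m\,L)$, and (6.2) yields the first bound.

At the center of the ball all slacks are at least $\varepsilon$, so $P_n\le nL$. Adding the inequalities (6.1), and using $\hat r_j\le1$ and $P_{2m}\ge0$, we get $\xi\sum k_j\le n(L+|\zeta|)$. This gives the second bound. □

THEOREM 6.2. *Fix any deterministic rule for choosing the trial points in Algorithm 2.1, and let $N(m,\varepsilon)$ be its worst-case number of iterations over the sets and oracles of Theorem 6.1. There is an absolute constant $C$ such that*

$$e^{-Cm}L^{-1/2}e^{\sqrt{mL}}\ \le\ N(m,\varepsilon)\ \le\ C\,m^5L^{3/2}e^{\sqrt{mL}} .$$

*In particular,*

$$\log N(m,\varepsilon)=\sqrt{mL}+O(m+\log L). \tag{6.3}$$

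*For the method of* [9]*, (6.3) also holds for the worst-case combined number of oracle calls and Newton steps.*

*Proof.* The upper bounds are those of Theorem 6.1. For $L\ge C_1m$ the lower bound follows from Lemma 5.4. For $L<C_1m$ we have $\sqrt{mL}\le\sqrt{C_1}\,m$, so the claimed lower bound is at most 1 when $C$ is large enough. □

**Remarks.** The term $O(m)$ in (6.3) cannot be replaced by $o(m)$ uniformly in $L$. For $L=m/16$ we have $\sqrt{mL}=m/4$, while the bound of [7, 9] gives $\log N\le m/8+o(m)$.

Our oracle uses deep cuts, namely the inequalities of the sets $D$. The upper bound on iterations covers the variant in which every cut is moved to the trial point, but we do not claim the lower bound for that variant. The exact power of $L$ in fixed dimension is also left open: it lies between $-1/2$ and $3/2$.

## REFERENCES

[1] Arya, R., Arya, S., da Fonseca, G.D., Mount, D.M. "Optimal Bound on the Combinatorial Complexity of Approximating Polytopes", arXiv:1910.14459.

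[2] Arya, S., da Fonseca, G.D., Mount, D.M. "Optimal Area-Sensitive Bounds for Polytope Approximation", arXiv:2306.15648.

[3] Atkinson, D.S., Vaidya, P.M. "A Cutting Plane Algorithm for Convex Programming that Uses Analytic Centers", *Mathematical Programming*, n.69, pp.1-43, 1995.

[4] Ball, K. "An Elementary Introduction to Modern Convex Geometry". In: *Flavors of Geometry*, Cambridge University Press, 1997.

[5] Bhatia, R. *Positive Definite Matrices*, Princeton University Press, 2007.

[6] Bonnesen, T., Fenchel, W. *Theory of Convex Bodies*, BCS Associates, 1987.

[7] Goffin, J.-L., Luo, Z.-Q., Ye, Y. "Complexity Analysis of an Interior Cutting Plane Method for Convex Feasibility Problems", *SIAM Journal on Optimization*, n.6, pp.638-652, 1996.

[8] Goffin, J.-L., Vial, J.-P. "Shallow, Deep and Very Deep Cuts in the Analytic Center Cutting Plane Method", *Mathematical Programming*, n.84, pp.89-103, 1999.

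[9] Gonzaga, C.C., Cardia, M. "Using the Central Path for Computing the Analytic Center of a Polytope", manuscript, 2002.

[10] Naszódi, M., Nazarov, F., Ryabogin, D. "Fine Approximation of Convex Bodies by Polytopes", arXiv:1705.01867.

[11] Nesterov, Y. "Complexity Estimates of Some Cutting Plane Methods Based on the Analytic Barrier", *Mathematical Programming*, n.69, pp.149-176, 1995.

[12] Nesterov, Y. *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] Rogers, C.A., Shephard, G.C. "The Difference Body of a Convex Body", *Archiv der Mathematik*, n.8, pp.220-233, 1957.

[14] Tarasov, S., Khachiyan, L.G., Erlich, I. "The Method of Inscribed Ellipsoids", *Soviet Mathematics Doklady*, n.37, 1988.

[15] Vaidya, P.M. "A New Algorithm for Minimizing Convex Functions over Convex Sets", *Mathematical Programming*, n.73, pp.291-341, 1996.

[16] Ye, Y. "A Potential Reduction Algorithm Allowing Column Generation", *SIAM Journal on Optimization*, n.2, pp.7-20, 1992.
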